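# Global Stability and Steady-State Analysis of Slotted Exponential Backoff on Dense Multi-Hop Networks with Uniform Neighbor Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean-square deviation (MSD) of diffusion LMS over a shared channel has been computed by treating packet losses as independent, with probabilities taken from Bianchi's fixed point. This article examines that step on multi-hop networks, where hidden nodes couple the backoff processes of different neighborhoods. We consider saturated, slotted access without carrier sensing. Backoff times are geometric, the window doubles up to a maximum and stays there until a success, and each attempt is addressed to a uniformly chosen neighbor. Degrees and windows are of a common large order $d$, and the number of backoff stages is bounded.

For every such network we prove that the mean-field equations have a unique equilibrium, which attracts all trajectories at an exponential rate independent of the network size. No light-load condition is needed, and the nodes need not be identical. The true collision probabilities approach their equilibrium values with a node-averaged mean-square error that is polynomially small in $d$. On graphs of polynomial growth, which include disk graphs, every link has bias and mean-square error $O(1/d)$. On these graphs the independent-loss MSD is accurate to $O(\Delta/\sqrt d)$ when each node combines at most $\Delta$ neighbors and the LMS parameters are fixed and stable. The traffic assumption cannot be dropped: with fixed next hops, the equilibrium can be nonunique, or unique and unstable.

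## I. Introduction

In diffusion LMS, nodes estimate a common parameter by alternating local adaptation with an exchange of estimates [2]. Performance analyses with unreliable links usually postulate the statistics of the losses [3]. In a radio network, however, many losses are collisions, and their statistics are produced by the nodes themselves. Ghazanfari-Rad and Labeau [1] connected the two layers. They derived the steady-state MSD for given error probabilities, and obtained those probabilities by inserting each receiver's degree into Bianchi's equations for exponential backoff [4]. This presumes that attempts collide independently with constant probabilities, which is known as the decoupling assumption.

The rigorous literature on this assumption, surveyed in [5], mainly concerns a single cell, in which all nodes hear one another. Uniqueness of the fixed point is studied in [6], [7]. Uniqueness does not justify decoupling in the steady state, because the mean-field equations may oscillate [8]. Global stability has been established for identical nodes in one cell with two backoff stages [9], or under a light-load condition [10], [11]. A heterogeneous cell with a limit cycle is exhibited in [11]. The closest multi-hop work is that of Bordenave, McDonald and Proutière [10], who treat finitely many classes with partial interference and carrier sensing. Their steady-state theorem assumes global stability, which they verify for one class at light load.

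The main contribution of this article is to prove global stability and decoupling on multi-hop graphs without a light-load condition, in the model of Section II-A. The model has saturated nodes, geometric backoff, no carrier sensing, no reset of the window without a success, and degrees and windows of comparable size. Its essential feature comes from the exchange pattern in [1]: a node transmits to all its neighbors. When attempts are spread uniformly over them, the success probabilities form the negative gradient of a convex function, up to weights.

To exploit this, we prove a dissipation inequality for a single backoff process driven by an arbitrary success probability. Summing it over the nodes gives a Lyapunov function for the network. Inequalities of this type, and their use in feedback loops, are known as counterclockwise dynamics [12]. The new step is to show that window doubling has this property. Its proof uses mixtures of exponentials, which serve a different global-attraction argument in [13]. The passage to the random network follows the martingale method of [14]. An $O(1/N)$ bias is known for stable mean-field models of fixed dimension [15], whereas the dimension here grows with the network.

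Section II formulates the model and proves stability and accuracy. Section III applies the results to diffusion LMS. Section IV examines the degree-based formula of [1] and the case of fixed destinations, and Section V concludes. Four derivations are deferred to the appendices.

## II. Analysis of the Backoff Procedure over a Network of $N$ Nodes

### A. Problem Formulation

Consider an undirected graph with $N$ nodes. Let $\mathcal N_k$ be the neighborhood of node $k$, including $k$, and let $d_k=|\mathcal N_k|$. Time is slotted and every node always has traffic. Node $l$ has an initial window $CW_l\ge2$ and a backoff stage $X_l(n)\in\{0,\dots,R_l\}$ in slot $n$.

Given the stages, the nodes act independently. Node $l$ transmits with probability $\tau_l(n)=2/(2^{X_l(n)}CW_l)$, to a receiver $k$ drawn uniformly from $\mathcal N_l\setminus\{l\}$. The attempt collides if another node of $\mathcal N_k$ transmits, which has conditional probability

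$$q_{k,l}(n)=1-\prod_{m\in\mathcal N_k\setminus\{l\}}\bigl(1-\tau_m(n)\bigr).\tag{1}$$

As in [4], a success returns the node to stage $0$, and a collision moves it from stage $j$ to $j^+=\min(j+1,R_l)$.

We assume that, for some $d$ and $\kappa\ge1$ and all $k$,

$$d\le d_k\le\kappa d,\qquad d/\kappa\le CW_k\le\kappa d,\qquad 1\le R_k\le\kappa.\tag{2}$$

This is the usual scaling in which collision probabilities tend to neither $0$ nor $1$ [11]. Since $\kappa$ is arbitrary, so is the load. Throughout, $c$, $C$ and $\alpha$ denote positive constants that depend only on $\kappa$ and may change from line to line, and $d$ exceeds such a constant. In particular, no constant depends on $N$.

Let $\mathcal B(k,r)$ be the set of nodes within $r$ hops of $k$. Some statements also require polynomial growth:

$$|\mathcal B(k,r)|\le\kappa\,d\,r^{\kappa}\qquad\text{for all }k\text{ and }r\ge1.\tag{3}$$

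Disk graphs in the plane, as used in [1], satisfy (3) whenever they satisfy (2), after enlarging $\kappa$. Indeed, the nodes in a square whose side is half the radio range form a clique, and $25r^2$ such squares cover $\mathcal B(k,r)$.

Measure time $t$ in units of $d$ slots. Let $a_l$ be the column vector of attempt rates $a_{l,j}=2d/(2^jCW_l)$. A node whose attempts succeed with probability $s$ has generator $L_l(s)=L_l(0)+sB_l$, where

$$(L_l(s)f)_j=a_{l,j}\bigl[sf_0+(1-s)f_{j^+}-f_j\bigr],\qquad (B_lf)_j=a_{l,j}(f_0-f_{j^+}).\tag{4}$$

Let the row vector $x_l$ be a probability distribution on the stages of node $l$. The mean-field equations are

$$\dot x_l=x_lL_l(s_l),\qquad Y_l=x_la_l,\qquad y_k=\frac1d\sum_{l\in\mathcal N_k}Y_l,\qquad s_l=\frac1{d_l}\sum_{k\in\mathcal N_l}e^{-y_k}.\tag{5}$$

Here $Y_l$ is the attempt rate of node $l$, $y_k$ is the load at receiver $k$, and $s_l$ is the success probability of node $l$. All three are functions of the array $x=(x_l)$.

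We write $|\cdot|$ for the $\ell^1$ norm of a row vector, and set $\|x\|^2=\sum_l|x_l|^2$ and $\|x\|_\infty=\max_l|x_l|$. The same notation is used for arrays of scalars. A row vector is *zero-sum* if its entries add up to zero.

By (2), $a_{l,j}$ and $y_k$ lie in $[c,C]$, so $s_l\in[c,1-c]$. The averaging matrices in (5) have row and column sums at most $\kappa$. Hence the maps $x\mapsto Y\mapsto y\mapsto s$, and the vector field in (5), are $C$-Lipschitz in both norms.

### B. Steady-State Analysis

Dropping the node index and writing $q=1-s$, the stationary law $\pi(s)$ of $L(s)$ and its attempt rate $G(s)=\pi(s)a$ are

$$\pi_j(s)=G(s)\frac{sq^j}{a_j}\ \ (j<R),\qquad \pi_R(s)=G(s)\frac{q^R}{a_R},\qquad G(s)=\frac{a_0}{P(q)},\tag{6}$$

where $P(q)=1+q\sum_{j=0}^{R-1}(2q)^j$. Since $1\le P\le2^R$ and $P'\ge1$ on $[0,1]$, we have $G'\ge c$ and $|\pi'|\le C$.

Equilibria of (5) correspond to solutions of $Y_l=G_l(s_l)$. With $q_k^*=1-e^{-y_k^*}$ and $\tau_l^*=Y_l^*/d$, these equations read

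$$q_k^*=1-\exp\Bigl(-\sum_{l\in\mathcal N_k}\tau_l^*\Bigr),\qquad \tau_l^*=\frac{2}{CW_l\,P_l(\bar q_l)},\qquad \bar q_l=\frac1{d_l}\sum_{k\in\mathcal N_l}q_k^*.\tag{7}$$

They are the network form of Bianchi's equations, whose expression for the attempt probability is $2/(1+CW\,P(q))$. A solution exists by Brouwer's theorem.

Put $\omega_l=d_l/d\in[1,\kappa]$. Since the graph is undirected, for any numbers $\beta_l$,

$$\sum_l\omega_ls_l\beta_l=\sum_ke^{-y_k}\,\frac1d\sum_{l\in\mathcal N_k}\beta_l.\tag{8}$$

This is where uniform addressing enters. For any state $x$ and any equilibrium $x^*$, it gives

$$\sum_l\omega_l(s_l-s_l^*)(Y_l-Y_l^*)=\sum_k(e^{-y_k}-e^{-y_k^*})(y_k-y_k^*)\le0.\tag{9}$$

If $x$ is also an equilibrium, each term on the left is positive unless $s_l=s_l^*$, because $G_l$ is strictly increasing. Thus $x^*$ is unique. By (6), all its entries are at least $c$.

### C. Single-Node Analysis

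We now study one node, $\dot x=xL(s(t))$, under an arbitrary continuous input $s(t)\in[c,1-c]$. The node index is omitted.

From every stage, the node is reset to stage $0$ at rate at least $c$. Thus $L(s)$ is a generator plus $c(\mathbf 1e_0-I)$, where $e_0=(1,0,\dots,0)$. The second term acts as $-cI$ on zero-sum vectors. If $w$ and $f$ are zero-sum and $\dot w=wL(s(t))+f$, it follows that

$$|w(t)|\le e^{-ct}|w(0)|+\int_0^te^{-c(t-u)}|f(u)|\,du.\tag{10}$$

Next fix a constant input $\theta\in(0,1)$. Let $m_j(u)=(e^{uL(\theta)}a)_j$ be the expected attempt rate at time $u$ from stage $j$, and let $D_j=m_0-m_j$. Appendix A shows that window doubling forces

$$D_j(u)=\sum_{i=0}^{R-1}\beta_{ji}\,e^{-\lambda_iu},\qquad \beta_{ji}>0,\quad 0<\lambda_i<a_0,\qquad 1\le j\le R.\tag{11}$$

In particular $0\le-D_j'\le a_0D_j$, and $D_j$ decreases from $a_0-a_j$ to $0$.

For any row vector $w$, let $v_\theta(w,u)=\frac{\partial}{\partial u}\,we^{uL(\theta)}a$. With $\varepsilon_\theta=\operatorname{sgn}(s^*-\theta)$, define

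$$U_\theta(w)=\int_0^\infty\bigl[\varepsilon_\theta\,v_\theta(w,u)\bigr]^+du,\qquad U(x)=\int_0^1U_\theta(x)\,d\theta.\tag{12}$$

In words, $U_\theta(x)$ is the total future rise of the attempt rate if the input is frozen at $\theta<s^*$, and its total future fall if $\theta>s^*$.

The function $U_\theta$ is subadditive and positively homogeneous. For zero-sum $w$, (11) gives

$$v_\theta(w,u)=-\sum_jw_jD_j'(u),\qquad U_\theta(w)\le a_0|w|.\tag{13}$$

Since $U_\theta(x)=U_\theta(x-\pi(\theta))$, the function $U$ is finite and $a_0$-Lipschitz on probability vectors.

To differentiate $U$ along a trajectory, let

$$b=xBa=\sum_jx_ja_j(a_0-a_{j^+})\in(0,a_0^2].$$

Because $xL(0)a\le0\le xL(1)a$, there is $\sigma\in[0,1]$, depending on $x$, such that $xL(\theta)a=b(\theta-\sigma)$ for all $\theta$. In particular $\dot Y=b(s-\sigma)$. As $h\downarrow0$,

$$x(t+h)=x(t)e^{hL(\theta)}+h(s-\theta)\,x(t)B+o(h),$$

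where the remainder is zero-sum and uniform in $\theta$. For the first term, the semigroup property gives

$$U_\theta\bigl(xe^{hL(\theta)}\bigr)=U_\theta(x)-hb\,[\varepsilon_\theta(\theta-\sigma)]^++O(h^2).$$

For the second, $v_\theta(xB,u)=\sum_jx_ja_jD'_{j^+}(u)$. By (11), this function is nonpositive and has integral $-b$. Therefore

$$U_\theta\bigl((s-\theta)xB\bigr)=b\,[\varepsilon_\theta(\theta-s)]^+.$$

For every $r\in[0,1]$ we have $\int_0^1[\varepsilon_\theta(\theta-r)]^+d\theta=\frac12(r-s^*)^2$. Subadditivity, (13) and integration over $\theta$ now give, for almost every $t$,

$$\frac{d}{dt}U(x)\le\frac b2\bigl[(s-s^*)^2-(\sigma-s^*)^2\bigr]=(s-s^*)\dot Y-\frac{\dot Y^2}{2b}.\tag{14}$$

We also need the size of $U$ near $x^*=\pi(s^*)$. Since $x^*L(\theta)=(\theta-s^*)x^*B$,

$$\varepsilon_\theta v_\theta(x^*,u)=-|\theta-s^*|\sum_jx_j^*a_jD_{j^+}(u)\le-c\,|\theta-s^*|\sum_{j\ge1}D_j(u).$$

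On the other hand, (11) and (13) give $|v_\theta(x-x^*,u)|\le a_0|x-x^*|\sum_{j\ge1}D_j(u)$. Hence $U_\theta(x)=0$ unless $|\theta-s^*|\le C|x-x^*|$. For the remaining $\theta$, we have $U_\theta(x)\le U_\theta(x-x^*)\le a_0|x-x^*|$. Consequently

$$0\le U(x)\le C|x-x^*|^2.\tag{15}$$

### D. Mean-Field Stability

Returning to the network, define

$$\mathcal V(x)=\sum_l\omega_lU_l(x_l)+\sum_k\Bigl[e^{-y_k}-e^{-y_k^*}+e^{-y_k^*}(y_k-y_k^*)\Bigr].\tag{16}$$

By (15) and Taylor's formula, $0\le\mathcal V\le C\|x-x^*\|^2$. By (8), the second sum has time derivative $-\sum_l\omega_l(s_l-s_l^*)\dot Y_l$. This cancels the contribution of the first term on the right of (14), leaving $\dot{\mathcal V}\le-c\|\dot Y\|^2$. Thus

$$\int_0^\infty\|\dot s\|^2dt\le C\int_0^\infty\|\dot Y\|^2dt\le C\|x(0)-x^*\|^2.$$

Consider the lags $w_l=x_l-\pi_l(s_l)$. They are zero-sum and satisfy

$$\dot w_l=w_lL_l(s_l)-\pi_l'(s_l)\dot s_l,\qquad \|w(0)\|\le C\|x(0)-x^*\|.$$

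By (10) and Young's convolution inequality, $\int_0^\infty\|w\|^2dt\le C\|x(0)-x^*\|^2$.

The lags control the distance to equilibrium. Indeed, $G_l(s_l)=Y_l-w_la_l$, so $G_l'\ge c$ and (9) give

$$c\|s-s^*\|^2\le\sum_l\omega_l(s_l-s_l^*)\bigl(G_l(s_l)-Y_l^*\bigr)\le-\sum_l\omega_l(s_l-s_l^*)\,w_la_l\le C\|s-s^*\|\,\|w\|.$$

Hence $\|x-x^*\|\le\|w\|+C\|s-s^*\|\le C\|w\|$. Starting the whole argument at time $t$ yields

$$I(t):=\int_t^\infty\|x(u)-x^*\|^2du\le C\|x(t)-x^*\|^2=-CI'(t).\tag{17}$$

We finish as in Datko's theorem [16]. Inequality (17) gives $I(t)\le e^{-ct}I(0)$. The Lipschitz bound on the vector field gives $\|x(t+u)-x^*\|\ge e^{-Cu}\|x(t)-x^*\|$, and hence $\|x(t)-x^*\|^2\le CI(t)$. This proves (18) below. Appendix B localizes the estimate and proves (19).

**Theorem 1.** *Under (2), the equations (7) have exactly one solution, and every trajectory of (5) satisfies*

$$\|x(t)-x^*\|\le Ce^{-ct}\|x(0)-x^*\|.\tag{18}$$

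*If (3) also holds, then*

$$\|x(t)-x^*\|_\infty\le Ce^{-ct}\|x(0)-x^*\|_\infty.\tag{19}$$

### E. Mean-Square Analysis

We now compare the random network with (5). Let $\hat x_l(n)$ be the indicator row vector of $X_l(n)$, and let $\hat s_l(n)$ be the conditional probability that an attempt by $l$ in slot $n$ succeeds. From (1) and (2), uniformly over all states,

$$q_{k,l}(n)=1-e^{-y_k(\hat x(n))}+O(1/d),\qquad \hat s_l(n)=s_l(\hat x(n))+O(1/d).\tag{20}$$

Individual stages remain random, so the comparison is made through neighborhood averages. A *local functional* is a map

$$\Xi(z)=\frac1d\sum_{l\in\mathcal N_k}z_l\psi_l,\tag{21}$$

where $k$ is a node and the $\psi_l$ are deterministic column vectors with entries in $[-1,1]$. Each $y_k$ is $C$ times a local functional. For a random array $z$ and $p\ge2$, put $[z]_p=\sup_\Xi\|\Xi(z)\|_{L^p}$.

Fix the initial stages and let $x(t)$ solve (5) with $x(0)=\hat x(0)$. Appendix C shows that

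$$[\hat x(n)-x(n/d)]_p\le C_p\,e^{Kn/d}\,d^{-1/2},\tag{22}$$

where $K$ depends only on $\kappa$, and $C_p$ only on $\kappa$ and $p$.

Take $n_1=\lceil d\log d/(4K)\rceil$. At this slot the right side of (22) is at most $C_pd^{-1/4}$. Since $\|x(0)-x^*\|^2\le4N$, (18) gives $N^{-1}\|y(x(n_1/d))-y^*\|^2\le Cd^{-\alpha}$. Together with (20), this proves (23) below at $n=n_1$, for every initial state. The Markov property at slot $n-n_1$ extends it to all later slots. Appendix D proves (24).

**Theorem 2.** *In the model of Section II-A, assume (2). There is $n_0\le Cd\log d$ such that, for every initial state and every $n\ge n_0$,*

$$\frac1N\sum_kE\Bigl[\max_{l\in\mathcal N_k\setminus\{k\}}\bigl(q_{k,l}(n)-q_k^*\bigr)^2\Bigr]\le Cd^{-\alpha}.\tag{23}$$

*If (3) also holds, then on every link*

$$E\bigl[(q_{k,l}(n)-q_k^*)^2\bigr]\le\frac Cd,\qquad \bigl|E[q_{k,l}(n)]-q_k^*\bigr|\le\frac Cd.\tag{24}$$

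The bounds are uniform in the initial state, so they also hold in the stationary regime.

## III. Transmission Errors Seen by Diffusion LMS

Assume (2) and (3). Let each node collect estimates from a fixed set of at most $\Delta$ neighbors. In iteration $i$, the estimate on a selected link $l\to k$ is carried by the attempts that $l$ addresses to $k$. It is delivered at the first success, or lost after $R_l+1$ collisions. A loss does not reset the backoff stage, and all other attempts carry background traffic. The next iteration begins when every selected link has finished.

Let $\delta_i$ be the resulting pattern of losses. The algorithm of [1] is

$$\boldsymbol\phi_{k,i}=\sum_lA_{kl}(\delta_i)\boldsymbol w_{l,i},\qquad \boldsymbol w_{k,i+1}=\boldsymbol\phi_{k,i}+\mu_k\boldsymbol u_{k,i}\bigl[\boldsymbol u_{k,i}^T(\boldsymbol w^o-\boldsymbol\phi_{k,i})+v_{k,i}\bigr],\tag{25}$$

with deterministic initial estimates. The matrix $A(\delta)$ is row-stochastic, and its $k$th row depends only on the losses on links into $k$. The $M$-dimensional regressors are zero-mean, jointly Gaussian and independent over time, with $E[\boldsymbol u_{k,i}\boldsymbol u_{l,i}^T]=\varrho_{kl}I$. The noises are zero-mean with variances $\sigma_{v_k}^2$, and independent over time and nodes. Regressors, noises and the access process are mutually independent.

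Let $\Sigma_i(k,l)$ be the conditional expectation of $(\boldsymbol w_{k,i}-\boldsymbol w^o)^T(\boldsymbol w_{l,i}-\boldsymbol w^o)$ given the access process. Gaussian moment factoring gives, as in [1],

$$\Sigma_{i+1}(k,l)=\eta_{kl}\sum_{m,m'}A_{km}(\delta_i)A_{lm'}(\delta_i)\,\Sigma_i(m,m')+\nu_k1_{\{k=l\}},\tag{26}$$

where

$$\eta_{kl}=(1-\mu_k\varrho_{kk})(1-\mu_l\varrho_{ll})+(M+1)\mu_k\mu_l\varrho_{kl}^2,\qquad \nu_k=M\mu_k^2\varrho_{kk}\sigma_{v_k}^2.$$

Assume the step-size condition of [1], namely $0<\mu_k\varrho_{kk}<2/(M+2)$. Since $\eta_{kl}^2\le\eta_{kk}\eta_{ll}$ by Cauchy–Schwarz, we have $\eta:=\max_{k,l}|\eta_{kl}|<1$. Put $\nu=\max_k\nu_k$.

Let $\mathrm{MSD}_k^*$ be the steady-state MSD when losses are independent over links and iterations, with probabilities $p_{k,l}=(q_k^*)^{R_l+1}$. This is the quantity evaluated in closed form in [1]. We compare the true losses with this independent model.

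Fix a set $\mathcal E$ of selected links and a $[0,1]$-valued function $f$ of their losses in one iteration. Condition on the past at the start of the iteration, and count slots from there. Let $F_n$ be the expectation that $f$ would have, given the outcomes before slot $n$, if all remaining attempts collided independently with probabilities $q_k^*$. Then $F_0$ is the expectation under the independent model, and $F_n=f$ once all links in $\mathcal E$ have finished.

A link $e=(l\to k)$ is attempted in each slot with conditional probability in $[c/d^2,C/d^2]$. The number $T_e$ of slots it needs to finish therefore satisfies $E[T_e]\le Cd^2$. An attempt that collides with probability exactly $q_k^*$ leaves $F_n$ unchanged on average. Two given links are attempted in the same slot with probability at most $C/d^4$. Summing the expected increments of $F_n$, we obtain

$$|E[f]-F_0|\le\frac{C}{d^2}\sum_{e\in\mathcal E}E\sum_{n<T_e}\Bigl(|q_{k,l}(n)-q_k^*|+\frac{|\mathcal E|}{d^2}\Bigr).$$

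For $n\ge n_0$, the event $\{n<T_e\}$ is contained in $\{n-n_0<T_e\}$, which is determined at the start of slot $n-n_0$. The Markov property and (24) give

$$E\sum_{n<T_e}|q_{k,l}(n)-q_k^*|\le n_0+Cd^{-1/2}E[T_e]\le Cd^{3/2}.$$

It follows that

$$|E[f]-F_0|\le C|\mathcal E|/\sqrt d,\tag{27}$$

where we may assume $|\mathcal E|\le\sqrt d$, since the bound is otherwise trivial.

Each entry of (26) involves at most $2\Delta$ links. Moreover, $\Sigma_i$ is determined before iteration $i$ starts, and its entries are bounded by $\eta^i\max|\Sigma_0|+\nu/(1-\eta)$. By (27), $E[\Sigma_i]$ obeys the recursion of the independent model up to an entrywise error of $C\Delta d^{-1/2}$ times this bound. That recursion contracts the entrywise maximum norm by the factor $\eta$. Summing the geometric series proves the following result.

**Theorem 3.** *Assume (2), (3), and the exchange, data and step-size conditions of this section. Given the past, the losses on any set $\mathcal E$ of selected links in one iteration are within $C|\mathcal E|/\sqrt d$, in total variation, of independent losses with probabilities $(q_k^*)^{R_l+1}$. At every node,*

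$$\limsup_{i\to\infty}\Bigl|E\|\boldsymbol w_{k,i}-\boldsymbol w^o\|_2^2-\mathrm{MSD}_k^*\Bigr|\le\frac{C\nu}{(1-\eta)^2}\,\frac{\Delta}{\sqrt d}.\tag{28}$$

The bound is independent of $N$. For fixed $\eta$ and $\nu$, it vanishes when $\Delta=o(\sqrt d)$.

## IV. Examples

### A. The Degree-Based Formula

For identical nodes, [1] computes the collision probability at node $k$ from the scalar equation

$$q=1-\Bigl(1-\frac{2}{1+CW\,P(q)}\Bigr)^{d_k}.$$

On a regular graph, the unique solution of (7) is constant and satisfies $q=1-\exp(-2d_k/(CW\,P(q)))$. Both right-hand sides decrease in $q$, and they differ by $O(1/d)$. The two solutions therefore differ by $O(1/d)$, so Theorem 2 justifies the formula of [1] on regular graphs.

On irregular graphs, the coupled system (7) is needed in general. Take three cliques of $d$ nodes, join the middle one completely to the other two, and keep $CW/d$ fixed. Then (7) reduces to equations that do not depend on $d$. As $d\to\infty$, the degree-based formula assigns a value $q^{(2)}$ to the outer cliques and a value $q^{(3)}>q^{(2)}$ to the middle one. If these values solved (7), every transmitter would have $\bar q_l<q^{(3)}$. The first equation of (7) would then give the middle clique a value above $q^{(3)}$, a contradiction. The degree-based formula thus has a nonvanishing error on this network.

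### B. Fixed Destinations

Arrange $m\ge3$ cliques of $d$ identical nodes in a ring, and link each node to its counterparts in the two adjacent cliques. This graph is regular and satisfies (3), so Theorems 1 and 2 apply under uniform addressing.

Suppose instead that each node always transmits to its counterpart in the next clique. Averaging within cliques and dropping terms of order $1/d$, the analogue of (5) is

$$\dot x_i=x_iL(e^{-Y_{i+1}}),\qquad Y_i=x_ia,\qquad i\in\mathbb Z/m\mathbb Z.\tag{29}$$

Take $R\ge4$ and $a_0=(1+R/2)\ln2$. By (6), there is a symmetric equilibrium with $s^*=1/2$ and $Y^*=\ln2$, and

$$g:=s^*G'(s^*)=\frac{R(R+1)}{2(R+2)}\ln2>1.$$

Equilibria of (29) correspond to fixed points of the $m$th iterate of $Y\mapsto G(e^{-Y})$. This map is decreasing, sends $[a_R,a_0]$ into itself, and has slope $-g$ at the interior point $Y^*$. Its second iterate has slope $g^2>1$ there, and so has a further fixed point on each side. For even $m$ there are thus at least three equilibria. For odd $m$ the iterate is decreasing, so there is exactly one.

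To test the symmetric equilibrium, let $\operatorname{Re}z>0$ and define the zero-sum vector $w=x^*B(zI-L(s^*))^{-1}$. With hats denoting Laplace transforms and $\theta=s^*$, put

$$h(z)=s^*wa=s^*\sum_jx_j^*a_j\hat D_{j^+}(z).$$

If $\zeta^m=1$ and $\zeta h(z)=-1$, then $\zeta^ie^{zt}w$ solves the linearization of (29). Differentiating $\pi(s)L(s)=0$ gives $\pi'(s^*)=\int_0^\infty x^*Be^{uL(s^*)}du$, so $h(0)=g>1$. Since $h(z)\to0$ as $z\to\infty$, there is $z_0>0$ with $h(z_0)=1$.

By the open mapping theorem, for large $m$ the equation $h(z)=e^{\mathrm i\pi/m}$ has a root near $z_0$. When $m$ is odd, $\zeta=-e^{-\mathrm i\pi/m}$ satisfies $\zeta^m=1$, so this root gives a growing mode. We have proved the following.

**Proposition 4.** *Let $R\ge4$ and $a_0=(1+R/2)\ln2$. For even $m$, the equations (29) have at least three equilibria. For all sufficiently large odd $m$, they have exactly one, and it is linearly unstable.*

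## V. Conclusion

For saturated slotted backoff with uniform neighbor traffic, the mean-field equations are globally exponentially stable on every graph satisfying (2). On graphs of polynomial growth, their equilibrium gives the mean collision probability of every link to within $O(1/d)$. It also gives the MSD of diffusion LMS asymptotically when each node combines $o(\sqrt d)$ neighbors. Stability depends on the traffic pattern, since the same protocol on the same graph can lose it when next hops are fixed. Uniformly distributed backoff counters, carrier sensing, and a reset of the window after a discarded packet are not covered by these proofs.

## Appendix A. Derivation of (11)

Let $\gamma=1-\theta$. Define rational functions $H_R,\dots,H_0$ by

$$(z+a_j)H_j(z)=1+\gamma a_jH_{j^+}(z),\tag{30}$$

so that $H_R(z)=1/(z+\theta a_R)$.

By (4), the Laplace transforms of the $m_j$ satisfy $(z+a_j)\hat m_j=a_j(1+\theta\hat m_0+\gamma\hat m_{j^+})$. Hence $f_j=1+\theta\hat D_j$ satisfies

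$$(z+a_j)f_j=z(1+\theta\hat m_0)+\gamma a_jf_{j^+}.$$

This is the triangular system (30) with a rescaled constant term. Since $f_0=1$,

$$1+\theta\hat D_j(z)=H_j(z)/H_0(z).\tag{31}$$

Put $r_i=a_i$ for $i<R$ and $r_R=\theta a_R$, so that $r_0>\dots>r_R>0$. By (30), $H_j(z)=\sum_{i\ge j}c_{ji}/(z+r_i)$ for some coefficients $c_{ji}$. Expanding (30) at infinity gives

$$\sum_ic_{ji}=1,\qquad \sum_ic_{ji}r_i=\theta a_j.$$

We show by downward induction that every $c_{ji}$ is positive. First, $c_{RR}=1$. For $j<R$ and $i>j$, taking residues in (30) gives $c_{ji}=\gamma a_jc_{j+1,i}/(a_j-r_i)>0$. For the remaining coefficient,

$$c_{jj}=1-\gamma\sum_{i>j}\frac{a_jc_{j+1,i}}{a_j-r_i}=\theta-\gamma\sum_{i>j}\frac{r_ic_{j+1,i}}{a_j-r_i}\ge\theta-\gamma\,\frac{\theta a_{j+1}}{a_j-a_{j+1}}=\theta^2>0.$$

The last equality uses window doubling, $a_j=2a_{j+1}$.

Positivity of the residues implies that $H_0$ has a zero $-\lambda_i$ with $\lambda_i\in(r_{i+1},r_i)$ for each $0\le i<R$, and that $H_0'(-\lambda_i)<0$. Its numerator has degree $R$, so these are all its zeros.

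We claim that $H_j(-\lambda_i)<0$ for every $j\ge1$. For $j>i$, every term in the partial fraction expansion is negative. For $j\le i$ we have $a_j>\lambda_i$, and

$$\gamma a_jH_{j+1}(-\lambda_i)=(a_j-\lambda_i)H_j(-\lambda_i)-1.$$

Starting from $H_0(-\lambda_i)=0$, this proves the remaining cases by induction.

The poles of $H_j$ cancel in $H_j/H_0$, and the ratio tends to $1$ at infinity. Its only poles are therefore the simple poles $-\lambda_i$, with residues $H_j(-\lambda_i)/H_0'(-\lambda_i)>0$. Inverting the transform in (31) gives (11).

## Appendix B. Derivation of (19)

Let $\epsilon=\|x(0)-x^*\|_\infty$, and fix a node $k$, a time $t>0$ and an integer $m\ge1$. Let $\tilde x$ solve (5) with initial value $x(0)$ on $\mathcal B(k,2m)$ and $x^*$ elsewhere. Put $e_l=|x_l-\tilde x_l|$.

The value of $s_l$ depends only on nodes within two hops of $l$. By (10), for a constant $K_1$ depending only on $\kappa$,

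$$e_l(t)\le e_l(0)+K_1\int_0^t\max_{l'\in\mathcal B(l,2)}e_{l'}(u)\,du.$$

Gronwall's inequality gives $\max_le_l(t)\le\epsilon e^{K_1t}$. For $l\in\mathcal N_k$, the integral inequality can be iterated $m$ times without meeting a nonzero initial term. Hence

$$e_l(t)\le\epsilon\,e^{K_1t}\frac{(K_1t)^m}{m!}\le\epsilon\,e^{4K_1t-m}.$$

Choosing $m=\lceil(4K_1+1)t\rceil$ gives $|y_k(t)-\tilde y_k(t)|\le C\epsilon e^{-t}$. By Cauchy–Schwarz, (18) and (3),

$$|\tilde y_k(t)-y_k^*|^2\le\frac Cd\|\tilde x(t)-x^*\|^2\le C\epsilon^2e^{-ct}\,\frac{|\mathcal B(k,2m)|}{d}\le C\epsilon^2e^{-ct}(1+t)^\kappa.$$

After decreasing $c$, we obtain $\|s(t)-s^*\|_\infty\le C\epsilon e^{-ct}$. Applying (10) to $x_l-x_l^*$, with forcing term $(s_l-s_l^*)x_l^*B_l$, proves (19).

## Appendix C. Derivation of (22)

The transition rule gives the exact recursion

$$\hat x_l(n+1)=\hat x_l(n)\Bigl[I+\frac1dL_l(\hat s_l(n))\Bigr]+\xi_l(n),\tag{32}$$

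where the $\xi_l(n)$ are zero-sum martingale differences. We have $|\xi_l(n)|\le2\cdot1_{\{l\text{ transmits}\}}+C/d$. Given the past, the number of transmitters in a neighborhood is a sum of independent Bernoulli variables with total mean at most $C$. All its moments are therefore bounded, and

$$[\xi(n)]_p\le C_p/d.\tag{33}$$

We use Burkholder's inequality [17] in the form

$$\Bigl\|\sum_nZ_n\Bigr\|_{L^p}^2\le C_p\sum_n\|Z_n\|_{L^p}^2,\tag{34}$$

valid for real martingale differences $Z_n$ and $p\ge2$.

Let $z(n)=\hat x(n)-x(n/d)$ and $\Pi_l(n)=I+d^{-1}L_l(s_l(x(n/d)))$. The matrices $\Pi_l(n)$ are deterministic and stochastic. Since $|\ddot x_l|\le C$, subtracting the Taylor expansion of (5) from (32) gives

$$z_l(n+1)=z_l(n)\Pi_l(n)+\frac1d\rho_l(n)+\xi_l(n),\qquad |\rho_l(n)|\le C\bigl|\hat s_l(n)-s_l(x(n/d))\bigr|+\frac Cd.$$

By (20) and Minkowski's inequality, $|\rho_l(n)|$ has $L^p$ norm at most $C([z(n)]_p+1/d)$.

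A local functional remains local when each $\psi_l$ is multiplied by a deterministic stochastic matrix. Iterating from $z(0)=0$ and using (33) and (34), we find

$$[z(n)]_p\le C_p\frac{\sqrt n}{d}+\frac Cd\sum_{n'<n}\Bigl([z(n')]_p+\frac1d\Bigr).$$

The constant before the sum does not depend on $p$. The discrete Gronwall inequality gives (22).

## Appendix D. Derivation of (24)

Now let $z(n)=\hat x(n)-x^*$ and $\epsilon_p(n)=\sup_{n'\ge n}[z(n')]_p$. All estimates below are uniform in the initial state. By (19), (22) and the Markov property,

$$\epsilon_p(n_1)\le C_p\,d^{-\alpha}\qquad\text{for every }p\ge2,\tag{35}$$

with $\alpha$ independent of $p$. We improve the exponent by linearizing at $x^*$.

*Linear part.* Let $u_h(z)=d^{-1}\sum_{l\in\mathcal N_h}z_la_l$, which is $C$ times a local functional. On arrays of zero-sum vectors, define

$$(\mathcal Pz)_l=z_l\Bigl[I+\frac1dL_l(s_l^*)\Bigr],\qquad (\mathcal Kz)_l=-\frac1{d_l}\sum_{h\in\mathcal N_l}e^{-y_h^*}u_h(z)\;x_l^*B_l,\qquad \mathcal Q=\mathcal P+\frac1d\mathcal K.$$

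Then $\mathcal Q=I+\mathcal J/d$, where $\mathcal J$ is the Jacobian of (5) at $x^*$, and $\|\mathcal J\|_\infty\le C$.

Since $x^*$ has positive entries, we can differentiate the flow at $x^*$ in (19), obtaining $\|e^{t\mathcal J}\|_\infty\le Ce^{-ct}$. Choose a constant $T$ for which this bound is at most $1/4$. For $n\le\lceil Td\rceil$, the operators $\mathcal Q^n$ and $e^{n\mathcal J/d}$ differ in norm by at most $C/d$. For large $d$ it follows that $\|\mathcal Q^{\lceil Td\rceil}\|_\infty\le1/2$, and hence $\|\mathcal Q^n\|_\infty\le Ce^{-cn/d}$ for all $n$.

Say that a linear functional has *weight at most $W$* if it is a linear combination of local functionals whose coefficients have absolute sum at most $W$. We claim that, for every local $\Xi$,

$$\Xi\circ\mathcal Q^n\ \text{ has weight at most }Ce^{-cn/d}.\tag{36}$$

The reset decomposition used for (10) shows that $\Xi\circ\mathcal P^n$ has weight at most $(1-c/d)^n$. Next, $\Xi\circ\mathcal Q^m$ sends an array $(\beta_lx_l^*B_l)_l$ to $\sum_l\gamma_l\beta_l$, and the norm bound on $\mathcal Q^m$ gives $\sum_l|\gamma_l|\le Ce^{-cm/d}$. Thus $\Xi\circ\mathcal Q^m\mathcal K$ is a combination of the $u_h$, of weight at most $Ce^{-cm/d}$. After decreasing $c$, (36) follows from

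$$\mathcal Q^n=\mathcal P^n+\frac1d\sum_{m=0}^{n-1}\mathcal Q^m\,\mathcal K\,\mathcal P^{\,n-1-m}.$$

*Remainder.* Write (32) as

$$z(n+1)=\mathcal Qz(n)+\frac1d\rho(n)+\xi(n),\tag{37}$$

where each $\rho_l$ is zero-sum. Let $\chi_h=e^{-y_h^*-u_h}-e^{-y_h^*}$, with $u_h=u_h(z(n))$, so that $|\chi_h|\le|u_h|$. By (20) and Taylor's formula,

$$\rho_l=\frac1{d_l}\sum_{h\in\mathcal N_l}\chi_h\,z_lB_l+O\Bigl(\frac1d+\frac1{d_l}\sum_{h\in\mathcal N_l}u_h^2\Bigr).$$

Applying the functional (21) to the first term gives

$$\frac1d\sum_{h\in\mathcal B(k,2)}\chi_h\cdot\frac1d\sum_{l\in\mathcal N_k\cap\mathcal N_h}z_l\,\frac{B_l\psi_l}{\omega_l}.$$

The inner average is $C$ times a local functional of $z$. By (3), the outer sum has at most $Cd$ terms. Hölder's inequality therefore yields

$$[\rho(n)]_p\le C\bigl(d^{-1}+[z(n)]_{2p}^2\bigr).\tag{38}$$

*Iteration.* Choose $n_2\le Cd\log d$ so that the weight in (36) at $n=n_2$ is at most $1/d$. Iterate (37) over $n_2$ slots. The initial term contributes $O(1/d)$ to any local functional. By (33), (34) and (36), the martingale terms contribute at most $C_pd^{-1/2}$ in $L^p$, and have mean zero. Using (36) and (38) for the remaining terms,

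$$\epsilon_p(n+n_2)\le C_pd^{-1/2}+C\epsilon_{2p}(n)^2,\qquad \sup_{n'\ge n+n_2}\bigl|E[\Xi(z(n'))]\bigr|\le\frac Cd+C\epsilon_4(n)^2.\tag{39}$$

Choose an integer $J\ge1$ with $2^J\alpha\ge1/2$. Start from (35) with $p=2^{J+2}$ and apply the first inequality of (39) $J$ times. This gives $\epsilon_4(n_1+Jn_2)\le Cd^{-1/2}$.

For $n\ge n_0:=n_1+(J+1)n_2$, we therefore have $E[u_k^2]\le C/d$, and the second inequality of (39) gives $|E[u_k]|\le C/d$. Finally, (20) gives

$$q_{k,l}(n)-q_k^*=e^{-y_k^*}u_k+O(u_k^2+1/d).$$

Since $|u_k|\le C$, both bounds in (24) follow.
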